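\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wiv}{w^{\mathrm{IV}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Instrument Memory and the Minimax Sample Size for Marginal
Structural Mean Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{michael2020} identified marginal structural mean models from a
time-varying instrument under independent compliance type, using weights
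whose variance is exponential in the number $T$ of time points. We study how
much of this cost is unavoidable. We take a bounded outcome, a model linear
in cumulative binary treatment, fair-coin instruments, and a known constant
compliance rate $\delta$. The answer depends on a feature that plays no part
in identification: the number $k$ of past instruments that may act directly
on the current treatment. If $\delta^k(1+\delta)<1-\delta$, the minimax mean
squared error from $n$ subjects is asymptotic to $\pi T/(2n\delta^{2T})$
whenever $T\to\infty$ and this quantity tends to zero, and the original
weights attain it. One lag suffices when $\delta<\sqrt2-1$. Under the same
condition, an exponentially small failure of independent compliance type
destroys identification. If $k=0$, the original weights are exponentially
suboptimal. The sample size threshold for uniform consistency is then
$\Lambda_0^T$ on the exponential scale, where $\Lambda_0$ is the value of an
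extremal problem for polynomials, $1<\Lambda_0<1/\delta$, and
$\delta\Lambda_0\to1$ as $\delta\to0$. As $\delta\to1$, the transition
between the two regimes occurs at memory of order $1/(1-\delta)$.
\end{abstract}

\section{Introduction}

Marginal structural mean models (MSMMs) describe how the mean of a potential
outcome varies with a sequence of treatments \citep{robins1998}.
\citet{michael2020} showed that a time-varying instrumental variable (IV)
identifies such a model in the presence of unmeasured confounding. Their key
condition, independent compliance type, extends a condition of
\citet{wang2018} to $T$ time points. Their estimator divides by the
compliance rate once at each time point, so that with constant compliance
$\delta$ its variance contains the factor $\delta^{-2T}$. In a Markov example
they found that stabilizing the weights does not remove the exponential
growth, and they anticipated gains from more efficient estimators. This
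leaves open whether the growth belongs to the estimator or to the problem.

We study this question for a bounded outcome, an MSMM linear in cumulative
binary treatment, fair-coin instruments, and known $\delta$. Say that the
treatment process has \emph{memory} $k$ if the treatment at time $t$ may
depend directly on the instruments at times $t-k,\ldots,t$. Dependence on
earlier treatments and on confounders is not restricted. The identification
conditions of \citet{michael2020} allow any memory, while their causal graphs
and simulations have memory zero.

The two cases behave very differently. When $\delta^k(1+\delta)<1-\delta$, no
estimator improves on the original weights in worst-case risk, even in the
leading constant. When $k=0$, explicit alternative weights are uniformly
consistent with fewer than $\delta^{-T}$ subjects, and we characterize the
best possible exponent. For $\delta<\sqrt2-1$, therefore, adding an arrow from
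each instrument to the next treatment more than squares the required sample
size, although it leaves the identifying formula unchanged.

The closest earlier work treats $T$ as fixed. \citet{tchetgen2018} derived
influence functions and a locally efficient estimator for this model,
\citet{cui2023} treated the Cox model, and \citet{chen2025} allowed general
instruments. Remark~\ref{rem:fixed} shows that asymptotics with $T$ fixed do
not detect the gap described above. \citet{xu2023} use instruments for
long-horizon policy evaluation under Markov assumptions that we do not make.
Lower bounds for policy evaluation with hidden states were given by
\citet{hu2023} and by \citet{jajoo2026}, who shows that memory in the
treatment rule can cause exponential hardness. In those two papers treatment
is unconfounded and there is no instrument. We know of no earlier minimax
result for the present model with $T$ growing.

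Our analysis of memory zero borrows two ideas. The first is the duality
between linear estimators and two-point lower bounds \citep{donoho1991},
together with its translation into a problem about complex polynomials in
work on population recovery \citep{moitra2013,de2017,polyanskiy2017}. The
second is that the cost of weighting can be governed by typical values
instead of second moments \citep{chatterjee2018}. We apply the latter to the
spectrum of a tensor power, as in the typical subspaces of
\citet{schumacher1995}.

Section~\ref{sec:background} sets out the model. Section~\ref{sec:optimal}
establishes the optimality of the original weights under sufficient memory,
and Section~\ref{sec:fragile} draws a consequence for identification.
Section~\ref{sec:short} gives better estimators, and corresponding lower
bounds, under short memory. Section~\ref{sec:discussion} lists limitations.
Proofs are in the appendices.

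\section{Background}\label{sec:background}

We observe $n$ independent copies of $(O,Y)$, where
$O=(\ol L,\ol Z,\ol A)$ collects covariate vectors $L_t$, instruments $Z_t$
and treatments $A_t$ for $t=1,\ldots,T$. Overbars denote histories. We code
$A_t$ and $Z_t$ as $\pm1$, and call a uniform variable on $\{-1,1\}$ a fair
sign. The MSMM for the potential outcomes is
\begin{equation}\label{eq:msmm}
\EE(Y_{\ol a})=\beta_0+\beta x(\ol a),\qquad
x(\ol a)=\frac1T\sum_{t=1}^Ta_t .
\end{equation}
The target is $\beta$, half the effect of always treating versus never
treating. Fix $\delta\in(0,1)$ and an integer $k\ge0$.

\begin{assumption}[Latent structure]\label{as:latent}
There is an unobserved $U$ such that each $Y_{\ol a}\in[-1,1]$ is a function
of $U$, each $L_t$ is a function of $(U,\ol A_{t-1})$, and $Y=Y_{\ol A}$.
\end{assumption}

\begin{assumption}[Randomized IV]\label{as:iv}
$Z_t$ is a fair sign independent of $(U,\ol A_{t-1},\ol Z_{t-1})$.
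\end{assumption}

\begin{assumption}[Independent compliance type, memory $k$]\label{as:ict}
\[
\EE(A_t\mid U,\ol A_{t-1},\ol Z_t)=\delta Z_t+(1-\delta)\theta_t,
\]
where $\theta_t\in[-1,1]$ is a function of $U$, $\ol A_{t-1}$, and those
$Z_j$ with $t-k\le j<t$.
\end{assumption}

These assumptions imply those of \citet[Theorem 1]{michael2020}. They cover
time-varying unmeasured confounders affected by past treatment: in a
structural equation model with independent errors, let $U$ collect the errors
of the confounders and the outcome. The display in Assumption~\ref{as:ict}
says only that switching on $Z_t$ raises the treatment probability by
$\delta$ in every latent stratum. The strength of confounding is not
otherwise limited.

Let $\cM_k$ be the set of laws satisfying \eqref{eq:msmm} and
Assumptions~\ref{as:latent}--\ref{as:ict}. The minimax risk and the base of
the sample size threshold are
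\[
R_k(n,T)=\inf_{\hat\beta}\sup_{\cM_k}\EE(\hat\beta-\beta)^2,\qquad
\Lambda_k(\delta)=\inf\Big\{\Lambda\ge1:
\lim_{T\to\infty}R_k(\lceil\Lambda^T\rceil,T)=0\Big\}.
\]
Both are nondecreasing in $k$.

We record one upper and one lower bound for repeated use. Let $S_t=A_tZ_t$
indicate agreement of the treatment with the instrument. Then
\begin{equation}\label{eq:law}
\PP(\ol A=\ol a,\ol S=\ol s\mid U)
=4^{-T}\prod_{t=1}^T\{1+\delta s_t+(1-\delta)a_t\theta_t\},
\end{equation}
with $\theta_t$ evaluated at $\ol a_{t-1}$ and $z_j=a_js_j$. Summing over
$a_T,\ldots,a_1$ in turn shows that the $S_t$ are i.i.d.\ with mean $\delta$.
Write $\|w\|^2=\EE|w(\ol S)|^2$, and write $\EE_*$ for the uniform average
over $\{-1,1\}^T$. Put
\[
h(\ol a)=\frac{\sign x(\ol a)}{\EE_*|x|},\qquad v_T=(\EE_*|x|)^{-2}.
\]
H\"older's inequality and $\EE_*x^4\le3/T^2$ give $v_T\le3T$, and the central
limit theorem gives $v_T\sim\pi T/2$. With $\PP_n$ the empirical mean, define
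for a weight function $w$
\[
\hat\beta_w=\PP_n\{h(\ol A)w(\ol S)Y\},\qquad
\cK w(U,\ol a)=2^{-T}\sum_{\ol s}w(\ol s)
\prod_t\{1+\delta s_t+(1-\delta)a_t\theta_t\}.
\]
By \eqref{eq:law}, $\EE\hat\beta_w=\EE\,\EE_*(hY_{\ol a}\,\cK w)$. By
\eqref{eq:msmm}, $\beta=\EE\,\EE_*(hY_{\ol a})$. Since $h^2\le v_T$,
\begin{equation}\label{eq:upper}
\EE(\hat\beta_w-\beta)^2\le
v_T\big\{(\EE\,\EE_*|\cK w-1|)^2+\|w\|^2/n\big\}.
\end{equation}

The weights of \citet{michael2020} are, up to the factor $2^T$,
\[
\wiv(\ol S)=\prod_{t=1}^T(S_t/\delta).
\]
Summing over $s_T,\ldots,s_1$ in turn gives $\cK\wiv=1$, whatever the memory.
Thus $\hat\beta_{\wiv}$ is unbiased, and
\begin{equation}\label{eq:ivrisk}
\EE(\hat\beta_{\wiv}-\beta)^2\le\frac{v_T}{n\delta^{2T}},\qquad
\Lambda_k(\delta)\le\delta^{-2}.
\end{equation}
This is their weighted estimator with index function $(1,h)$, except that the
empirical matrix inverted there is replaced by its expectation, which is
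known.

For the lower bound, suppose that a law in $\cM_k$ has $Y\in\{-1,1\}$, slope
$\beta$, and $\EE(Y\mid O)=G$. Replacing all its potential outcomes by an
independent fair sign gives a law in $\cM_k$ with slope zero. The chi-square
divergence of the first observed law from the second is $\EE G^2$, and it
bounds the Kullback--Leibler divergence. Le Cam's two-point argument and the
inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$
\citep[Lemma 2.6]{tsybakov2009} give
\begin{equation}\label{eq:lower}
R_k(n,T)\ge\tfrac18\beta^2\exp(-n\,\EE G^2).
\end{equation}

\section{Optimality of the IV weights}\label{sec:optimal}

Our main construction hides a causal effect of constant size behind an
exponentially small association. We state it for a class of treatment
processes that allows covariate feedback and varying compliance.

Call a law of $O$ a \emph{design with bound} $\sigma<1$ if $L_t$ depends on
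the past only through $(\ol A_{t-1},\ol L_{t-1})$, $Z_t$ is a fair sign
independent of the past, and
\[
\EE(A_t\mid\ol A_{t-1},\ol L_t,\ol Z_t)=\mu_t+\delta_tZ_t,\qquad
\delta_t>0,\quad|\mu_t|+\delta_t\le\sigma,
\]
where $\mu_t$ and $\delta_t$ are functions of $(\ol A_{t-1},\ol L_t)$. Let
$\ol L_{\ol a}$ be the covariate process with treatment fixed at $\ol a$. Put
$\rho_t=\delta_t/(1+A_t\mu_t)$, so that $0<\rho_t\le\sigma$. The
\emph{balanced design} has no covariates, $\mu_t=0$ and $\delta_t=\delta$.

\begin{lemma}\label{lem:relay}
Suppose $\sigma^k(1+\sigma)<1-\sigma$. There is $b=b(\sigma,k)\in(0,1)$ with
the following property. For every $T$, every design with bound $\sigma$, and
every measurable $f(\ol a,\ol l)$ with $|f|\le b$, there is a law satisfying
Assumptions~\ref{as:latent}--\ref{as:ict}, with $\delta_t$ in place of
$\delta$, under which $O$ follows the design, $Y\in\{-1,1\}$, and
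\[
\EE(Y_{\ol a})=\EE f(\ol a,\ol L_{\ol a}),\qquad
\EE(Y\mid O)=f(\ol A,\ol L)\prod_{t=1}^T\rho_tS_t .
\]
\end{lemma}

The point is that $b$ does not depend on $T$. The construction rests on the
identity
\begin{equation}\label{eq:telescope}
\prod_{t=1}^T\rho_tS_t
=1-\sum_{j=1}^T(1-\rho_jS_j)\prod_{t<j}\rho_tS_t .
\end{equation}
An unconfounded latent class carries the whole causal effect and supplies the
leading $1$. The $j$th summand comes from a confounded class with no average
effect. That summand involves the parity of all earlier $S_t$, which a subject
with memory $k$ cannot recall. The parity is therefore passed to the outcome
in pieces, one every $k$ steps. Each piece loses a factor
$(1-\sigma)/(1+\sigma)$, while the size of the summand to be produced falls by
$\sigma^k$. The hypothesis of the lemma compares these two factors.

\begin{theorem}\label{thm:minimax}
Suppose that
\begin{equation}\label{eq:cond}
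\delta^k(1+\delta)<1-\delta .
\end{equation}
\begin{enumerate}
\item[(a)] There is $c=c(\delta,k)>0$ such that, for all $n$ and $T$,
\[
c\min\Big(1,\frac{T}{n\delta^{2T}}\Big)\le R_k(n,T)
\le\frac{3T}{n\delta^{2T}} .
\]
In particular, $\Lambda_k(\delta)=\delta^{-2}$.
\item[(b)] If $T\to\infty$ and $n\delta^{2T}/T\to\infty$, then
\[
R_k(n,T)\sim\frac\pi2\cdot\frac{T}{n\delta^{2T}},
\]
and the maximum risk of $\hat\beta_{\wiv}$ over $\cM_k$ is asymptotic to the
same quantity.
\end{enumerate}
\end{theorem}

For every $\delta$, condition \eqref{eq:cond} holds for some $k$ not depending
on $T$. It holds with $k=1$ when $\delta<\sqrt2-1$. The lower bounds use a
binary outcome, no covariates, and a known law of $O$. They apply to any
larger model, including the full model of \citet{michael2020}.

\begin{example}[Compliance depending on a covariate]
In their two-state Markov example, \citet{michael2020} let compliance equal
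$\delta(L_t)$ for a binary $L_t$. They separate the growth of the weights into
a part due to the difference between $\delta(0)$ and $\delta(1)$, which
stabilization reduces, and a part due to
$\omega=1/\{\delta(0)\delta(1)\}$, which it does not. Lemma~\ref{lem:relay}
gives a version of this distinction for all estimators.

Let the $L_t$ be i.i.d.\ uniform on $\{0,1\}$ and unaffected by treatment.
Unlike that example, allow memory $k$, with \eqref{eq:cond} holding for the
larger of the two known compliance rates. Then the base of the threshold is
exactly $\omega$. For the lower bound, take $f$ to be $bx(\ol a)$ times the
indicator of $\prod_t\delta(l_t)^2\le\omega^{-T}$. By symmetry this event has
probability at least $1/2$, so \eqref{eq:lower} applies with $\beta\ge b/2$
and $\EE G^2\le\omega^{-T}$. For the upper bound, fix $\omega'>\omega$ and use
the weight $\prod_tS_t/\delta(L_t)$, set to zero when its square exceeds
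$(\omega')^T$. The argument for \eqref{eq:upper} applies with $\cK w$ equal to
the indicator that the weight is retained, and by Hoeffding's inequality this
fails with exponentially small probability. The untrimmed weights have the
larger base $\{\delta(0)^{-2}+\delta(1)^{-2}\}/2$ when
$\delta(0)\ne\delta(1)$.
\end{example}

\section{Fragility of identification}\label{sec:fragile}

The partial converse of \citet{michael2020} shows that identification by
weighting requires a condition resembling independent compliance type. One may
still hope that approximate validity of the condition gives approximate
identification. With memory, the approximation must be exponentially accurate.

\begin{theorem}\label{thm:fragile}
Suppose \eqref{eq:cond} holds, and let $b=b(\delta,k)$. For all large $T$ there
are two laws with the same distribution of $(O,Y)$ such that the following
hold. The first belongs to $\cM_k$ and has $\beta=0$. The second satisfies
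\eqref{eq:msmm} with $\beta=b/2$. It also satisfies
Assumptions~\ref{as:latent}--\ref{as:ict}, except that at time $T$ the constant
$\delta$ is replaced by a function $\Delta$ of the arguments of $\theta_T$, with
\[
|\Delta-\delta|\le2\left\{\frac{\delta^k(1+\delta)}{1-\delta}\right\}^{T/k}.
\]
\end{theorem}

\begin{remark}
This cannot happen with memory zero. If $k=0$ and $\delta$ is replaced at every
time by some $\Delta_t(U,\ol A_{t-1})$ within $\gamma$ of $\delta$, then
$\cK\wiv=\prod_t(\Delta_t/\delta)$. The bias of $\hat\beta_{\wiv}$ is at most
$\sqrt{3T}\{(1+\gamma/\delta)^T-1\}$, which vanishes if $\gamma=o(T^{-3/2})$.
\end{remark}

\section{Estimation under short memory}\label{sec:short}

When $k=0$, most of the variance of $\wiv$ comes from components that remove
very little bias. To isolate them, let
\[
\kappa=\sqrt{1-\delta^2+\delta^4},\quad
\lambda_\pm=\frac{1\pm\kappa}{1+\delta},\quad
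p_\pm=\frac12\Big(1\pm\frac\delta\kappa\Big),\quad
w_\pm(s)=\frac{1-\lambda_\mp s/\delta}{\lambda_\pm-\lambda_\mp}.
\]
Then $w_+(s)+w_-(s)=s/\delta$. Expand the product defining $\wiv$ accordingly,
and for $\epsilon>0$ retain
\begin{equation}\label{eq:trunc}
w^{(\epsilon)}(\ol S)=
\sum_{\substack{I\subseteq\{1,\ldots,T\}\\|I|\le(p_-+\epsilon)T}}
\ \prod_{t\in I}w_-(S_t)\prod_{t\notin I}w_+(S_t).
\end{equation}
This is a partial sum of the coefficients of the polynomial
$\prod_t\{w_+(S_t)+yw_-(S_t)\}$ in $y$, so it takes $O(T^2)$ operations to
compute.

To describe the exact threshold, define for complex $z$
\[
\phi(z)=\frac{1+|z|}2,\qquad
Q(z)=\frac{1-\delta^2+|1-\delta z|^2}{2\delta^2(1-\delta)} .
\]
Let $\cF_m$ be the set of complex polynomials $F$ of degree at most $m$ such
that $F(1)=1$ and $|F|\le\phi^m$ on $\mathbb C$.

\begin{theorem}\label{thm:zero}
Let $k=0$ and $\delta\in(0,1)$.
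\begin{enumerate}
\item[(a)] Put $\ol\Lambda=\lambda_+^{-p_+}\lambda_-^{-p_-}$. Then
$\ol\Lambda<1/\delta$, and for all $n$, $T$ and $\epsilon>0$,
\[
\sup_{\cM_0}\EE(\hat\beta_{w^{(\epsilon)}}-\beta)^2\le
3T\Big[e^{-2\epsilon^2T}
+\frac1n\big\{\ol\Lambda(\lambda_+/\lambda_-)^\epsilon\big\}^T\Big].
\]
In particular, $\Lambda_0(\delta)\le\ol\Lambda$.
\item[(b)] The base of the threshold is
\begin{equation}\label{eq:extremal}
\Lambda_0(\delta)=\sup_{m\ge1}\ \sup_{F\in\cF_m}\ \inf_{z\in\mathbb C}\
\frac{Q(z)}{|F(z)|^{2/m}} .
\end{equation}
\item[(c)] We have
$\Lambda_0(\delta)\ge\underline\Lambda
=(1+\delta)/\{\delta(1+\sqrt{2-\delta^2})\}>1$. As $\delta\to0$,
\[
\Lambda_0(\delta)=1/\delta-O(\log(1/\delta)).
\]
\end{enumerate}
\end{theorem}

Thus exponential growth is unavoidable even with memory zero. For weak
instruments the best base is asymptotic to the square root of the base for
$\wiv$, and the explicit weights \eqref{eq:trunc} achieve this.

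\begin{example}[Numerical values]
At $\delta=0.4$, Theorems~\ref{thm:minimax} and \ref{thm:zero} give
$1.48<\Lambda_0<1.88$ and $\Lambda_1=6.25$. At $\delta=0.6$ they give
$1.16<\Lambda_0<1.32$ and $\Lambda_3=25/9\approx2.78$.
\end{example}

\begin{remark}[Fixed $T$]\label{rem:fixed}
For every $k\ge0$ and every fixed $T$,
\[
T\delta^{-2T}\le\liminf_{n\to\infty}nR_k(n,T)
\le\limsup_{n\to\infty}nR_k(n,T)\le3T\delta^{-2T};
\]
see Appendix~\ref{app:zero}. The local asymptotic theory therefore gives the
base $\delta^{-2}$ for every memory. There is no conflict with
Theorem~\ref{thm:zero}, because with memory zero the submodel behind this
lower bound contains only exponentially small effects.
\end{remark}

For strong instruments, the advantage of short memory extends well beyond
$k=0$.

\begin{theorem}\label{thm:strong}
Let $\eta=1-\delta\le1/2$.
\begin{enumerate}
\item[(a)] If $k\eta\le1/20$, then
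$\log\Lambda_k(\delta)\le210\,\eta^2\log(1/\eta)$.
\item[(b)] Let $\ell\ge1$ be an integer and $p_\ell=1-(1-\eta/2)^\ell$. If
$k\ge2\ell-1$ and $\delta^\ell<p_\ell$, then
$\Lambda_k(\delta)\ge\delta^{-2}p_\ell^{1/\ell}$.
\end{enumerate}
Consequently, as $\delta\to1$ with $k$ depending on $\delta$,
\[
\frac{\log\Lambda_k(\delta)}{\log\delta^{-2}}\to
\begin{cases}0&\text{if }k(1-\delta)\le1/20,\\
1&\text{if }k(1-\delta)\to\infty.\end{cases}
\]
\end{theorem}

The constants in (a) are not optimized. Its order is sharp up to the
logarithm, since $\log\underline\Lambda\sim\eta^2$. The scale $1/\eta$ is that
of the waiting time between disagreements of treatment and instrument. A
treatment that disagrees with the instrument must be the subject's own choice,
so it can record one bit without error. A subject who can recall the latest
disagreement can use such bits to carry a running parity forward.

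\section{Discussion}\label{sec:discussion}

In the setting studied here, the scope for improving the weights of
\citet{michael2020} depends on whether past instruments act directly on later
treatments. Under \eqref{eq:cond} there is asymptotically no scope in the
worst case. With memory zero the required sample size falls below its former
square root. The absence of these arrows is thus a substantive assumption,
although identification does not use it.

Three limitations should be noted. First, \eqref{eq:cond} is a sufficient
condition. We have not found the smallest $k$ for which
$\Lambda_k=\delta^{-2}$, nor a closed form for \eqref{eq:extremal}. Second,
the upper bounds take the instrument distribution and the compliance rate as
known. The lower bounds remain valid when these must be estimated, but may
then not be attained. Third, the results concern the worst case over the
dependence of $Y$ on confounders. Restrictions on that dependence may permit
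much smaller samples.

\section{Appendix: Proof of Lemma~\ref{lem:relay}}\label{app:relay}

\begin{proof}
The hypothesis forces $k\ge1$. Put
\[
\tau=\frac{1-\sigma}{1+\sigma},\qquad
q_j=\Big\lfloor\frac{j-1}k\Big\rfloor,\qquad
C_j=\sigma^{j-1}\tau^{-q_j-1},\qquad
b=\Big(1+\sum_{j=1}^\infty C_j\Big)^{-1}.
\]
The series converges because $\sigma^k<\tau$. Let $U$ consist of the following
independent parts: a class label $J\in\{0,\ldots,T\}$, fair signs
$V_1,\ldots,V_T$, noise generating the covariates from the transition laws of
the design, and a uniform variable generating the outcomes. Take
$\PP(J=j)=bC_j$ for $j\ge1$, so that $\PP(J=0)\ge b$.

\emph{Treatment.} Let
\[
e_t=1+A_t\mu_t+\delta_tS_t=(1+A_t\mu_t)(1+\rho_tS_t)\in[1-\sigma,1+\sigma].
\]
This is twice the design probability of the realized treatment. Define
\[
\xi_t=\prod_{i<t}S_i\quad(t\le k),\qquad
\xi_t=\frac{e_{t-k}}{1+\sigma}\prod_{i=t-k}^{t-1}S_i\quad(t>k).
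\]
Then $|\xi_t|\le1$, and $\xi_t$ involves only the $k$ instruments preceding
time $t$. Class $0$ follows the design. For $j\ge1$ let
$I_j=\{j,j-k,\ldots,j-q_jk\}$. In class $j$, give $A_t$ the conditional mean
\[
\mu_t+\delta_tZ_t+(1-\sigma)V_t\xi_t\qquad\text{for }t\in I_j,
\]
and follow the design at other times. Since
$|\mu_t|+1-\sigma\le1-\delta_t$, Assumption~\ref{as:ict} holds.

Given $J=j$ and $\ol V$, the density of $O$ relative to the design is
\[
\prod_{t\in I_j}\{1+(1-\sigma)V_tA_t\xi_t/e_t\}.
\]
Its average over $\ol V$ is one. Hence $O$ follows the design and is
independent of $J$. By Bayes' rule,
\begin{equation}\label{eq:relay}
\EE\Big(\prod_{t\in I_j}V_tA_t\Bigm|O,J=j\Big)
=\prod_{t\in I_j}\frac{(1-\sigma)\xi_t}{e_t}
=\tau^{q_j}\,\frac{1-\sigma}{e_j}\prod_{t<j}S_t,
\end{equation}
because each denominator $e_t$ with $t<j$ cancels against the factor $e_t$ in
$\xi_{t+k}$.

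\emph{Outcome.} Define a function of the treatments and covariates alone by
\[
c_j(\ol A,\ol L)=\tau^{-q_j}\,
\frac{(1-\rho_j^2)(1+A_j\mu_j)}{1-\sigma}\prod_{t<j}\rho_t .
\]
Then $0\le c_j\le C_j$, and $c_j$ times \eqref{eq:relay} equals
$(1-\rho_jS_j)\prod_{t<j}\rho_tS_t$. Let $Y_{\ol a}$ be a sign whose mean,
given the other parts of $U$, is
\[
\frac{f}{\PP(J=0)}\quad\text{if }J=0,\qquad
-\frac{fc_j}{bC_j}\prod_{t\in I_j}V_ta_t\quad\text{if }J=j\ge1,
\]
with $f$ and $c_j$ evaluated at $(\ol a,\ol L_{\ol a})$. Both expressions lie
in $[-1,1]$. Since $\ol L_{\ol a}$ is independent of $(J,\ol V)$, the classes
$j\ge1$ contribute zero to $\EE(Y_{\ol a})$, which therefore equals
$\EE f(\ol a,\ol L_{\ol a})$. Finally,
\[
\EE(Y\mid O)=f(\ol A,\ol L)
\Big\{1-\sum_{j=1}^T(1-\rho_jS_j)\prod_{t<j}\rho_tS_t\Big\},
\]
and \eqref{eq:telescope} completes the proof.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:minimax}}

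\begin{proof}
The upper bounds follow from \eqref{eq:ivrisk}. For the lower bounds we use
the van Trees inequality with the squared-cosine prior \citep{gill1995}: in a
smooth family indexed by $\beta\in[-b,b]$ with Fisher information at most $I$,
every estimator based on $n$ observations has maximum mean squared error at
least $(nI+\pi^2/b^2)^{-1}$.

Take a design with no covariates, $\delta_t=\delta$, and a bound $\sigma$ to
which Lemma~\ref{lem:relay} applies. The choices $f=\beta x$, $|\beta|\le b$,
give laws in $\cM_k$ with slope $\beta$, a common law of $O$, and
$\EE(Y\mid O)=\beta H$, where $H=x(\ol A)\prod_t\rho_tS_t$. The Fisher
information is $\EE\{H^2/(1-\beta^2H^2)\}$, and $|\beta H|\le\sigma^T$. Hence
\begin{equation}\label{eq:vt}
R_k(n,T)\ge\Big(\frac{n\,\EE H^2}{1-\sigma^{2T}}+\frac{\pi^2}{b^2}\Big)^{-1}.
\end{equation}
In the balanced design $\sigma=\delta$ and $\ol A$ is uniform, so
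$\EE H^2=\delta^{2T}/T$. This proves (a).

For (b), fix $\sigma\in(\delta,1)$ with $\sigma^k(1+\sigma)<1-\sigma$. Let
$q(\ol a)=T^{-3/4}+|x(\ol a)|$, and let $\mu_t(\ol a_{t-1})$ be the
conditional mean of $a_t$ under the probability mass function
$2^{-T}q/\EE_*q$. Changing one coordinate changes $q$ by at most $2/T$, and
$q\ge T^{-3/4}$. Therefore $|\mu_t|\le T^{-1/4}$, and for large $T$ we obtain a
design with bound $\sigma$. In this design $\ol A$ has the stated mass
function, and $\prod_t(1+A_t\mu_t)=q(\ol A)/\EE_*q$. Thus
\[
\EE H^2=\delta^{2T}\,\EE_*(q)\,\EE_*(x^2/q)
\le\delta^{2T}(T^{-3/4}+\EE_*|x|)\,\EE_*|x|
=\{1+o(1)\}\,\delta^{2T}/v_T .
\]
Substitute in \eqref{eq:vt} and use $v_T\sim\pi T/2$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:fragile}}

\begin{proof}
Use the balanced design and the notation of Appendix~\ref{app:relay}, with
$\sigma=\delta$. Put $\gamma=2b\delta^T\tau^{-q_T}$. This is at most the bound
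in the theorem, so $\gamma<\min(\delta,\tau)$ for large $T$.

Define a new latent class that is treated like class $T$ before time $T$. At
time $T$, give $A_T$ the conditional mean
\[
(\delta+\gamma V_T\xi_T)Z_T+\gamma\delta V'\xi_T,
\]
where $V'$ is a further independent fair sign. This lies in $[-1,1]$ because
$\gamma<\tau$, and its compliance rate is $\Delta=\delta+\gamma V_T\xi_T$. The
last factor in the density of $O$ relative to the design becomes
$1+\gamma\xi_T(V_TS_T+\delta V'A_T)/e_T$. Averaging over the signs shows again
that $O$ follows the design.

In this class let $Y_{\ol a}$ be a sign with conditional mean
\[
-\tfrac12x(\ol a)(V_T+V'a_T)\prod_{t\in I_T,\,t<T}V_ta_t,
\]
so that $\EE(Y_{\ol a})=0$. Bayes' rule, the cancellation in \eqref{eq:relay},
and the identity $(S_T+\delta)/e_T=S_T$ give, within the class,
\[
\EE(Y\mid O)=-\tfrac12x(\ol A)\,\gamma\tau^{q_T}\,\frac{S_T+\delta}{e_T}
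\prod_{t<T}S_t=-b\,x(\ol A)\prod_{t=1}^T\delta S_t .
\]
Mix this class in equal proportions with the law of Lemma~\ref{lem:relay} for
$f=bx$, including the mixture label in $U$. The mixture has slope $b/2$ and
$\EE(Y\mid O)=0$. Its observed law is that of the balanced design with an
independent fair sign as outcome, which is a member of $\cM_k$ with slope
zero.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:zero}}\label{app:zero}

\subsection{Reduction to a single operator}

For $d\in\{-1,1\}^T$ define
\[
Kw(d)=\EE\Big[w(\ol S)\prod_t\{1+d_tr(S_t)\}\Big],\qquad
r(s)=\frac{1-\delta}{1+\delta s}=\frac{1-\delta s}{1+\delta}.
\]
The adjoint of $K$, for the law of $\ol S$ and the uniform law of $d$, is
$K^*g(\ol s)=\EE_*[g(d)\prod_t\{1+d_tr(s_t)\}]$.

When $k=0$, $\theta_t$ does not depend on $\ol s$. Fix $U$ and draw $\ol a$
uniformly. Given $\ol a$, draw independent signs $B_t$ with means
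$\theta_t(U,\ol a_{t-1})$, and let $D_t=a_tB_t$. Then
$\cK w(U,\ol a)=\EE\{Kw(D)\mid\ol a\}$. The vector $D$ is uniform, because
$a_t$ is independent of $(\ol a_{t-1},\ol B_t)$. Jensen's inequality and
\eqref{eq:upper} give
\begin{equation}\label{eq:up0}
\sup_{\cM_0}\EE(\hat\beta_w-\beta)^2\le3T\{(\EE_*|Kw-1|)^2+\|w\|^2/n\}.
\end{equation}

Conversely, let $g$ be real with $|g|\le1$. Let $U$ contain independent fair
signs $B_t$, take $\theta_t=B_t$, and let $Y_{\ol a}$ be a sign with
conditional mean $x(\ol a)g(a_1B_1,\ldots,a_TB_T)$. This law is in $\cM_0$ and
has slope $\EE_*g$. By \eqref{eq:law}, $O$ follows the balanced design, and
given $O$ the signs $A_tB_t$ are independent with means $r(S_t)$. Thus
$\EE(Y\mid O)=x(\ol A)K^*g(\ol S)$, and \eqref{eq:lower} gives
\begin{equation}\label{eq:low0}
R_0(n,T)\ge\tfrac18(\EE_*g)^2\exp(-n\|K^*g\|^2).
\end{equation}

In particular, take $g(d)=\beta\prod_t\{1-(1+\delta)d_t\}$ with
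$|\beta|\le(2+\delta)^{-T}$. Then $\EE_*g=\beta$ and
$K^*g=\beta\prod_t\delta s_t$. So \eqref{eq:vt} holds for $k=0$ in the balanced
design with $b=(2+\delta)^{-T}$. Together with \eqref{eq:ivrisk}, this proves
Remark~\ref{rem:fixed}.

\subsection{Proof of (a)}

The operator $K$ is the $T$th tensor power of its version $K_1$ for one time
point. In the orthonormal basis $(1,d)$,
\[
K_1K_1^*=\begin{pmatrix}1&\EE r\\\EE r&\EE r^2\end{pmatrix}
=\begin{pmatrix}1&1-\delta\\1-\delta&(1-\delta)/(1+\delta)\end{pmatrix},
\]
whose eigenvalues are $\lambda_\pm>0$. Decompose the constant function as
$1=g_++g_-$, with $g_\pm$ in the corresponding orthogonal eigenspaces. The two
numbers $\EE_*g_\pm^2$ sum to one and satisfy
$\lambda_+\EE_*g_+^2+\lambda_-\EE_*g_-^2=1$. Hence they equal $p_\pm$.

The functions $u_\pm=K_1^*g_\pm/\lambda_\pm$ are orthogonal, with
$K_1u_\pm=g_\pm$ and $\|u_\pm\|^2=p_\pm/\lambda_\pm$. They satisfy
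$u_++u_-=K_1^{-1}1=s/\delta$ and $\lambda_+u_++\lambda_-u_-=K_1^*1=1$. Solving
these equations gives $u_\pm=w_\pm$.

Let $X$ be binomial with parameters $(T,p_-)$. Orthogonality and Hoeffding's
inequality give
\begin{align*}
\EE_*(Kw^{(\epsilon)}-1)^2&=\PP\{X>(p_-+\epsilon)T\}\le e^{-2\epsilon^2T},\\
\|w^{(\epsilon)}\|^2&=\EE\big[\lambda_-^{-X}\lambda_+^{X-T};\,
X\le(p_-+\epsilon)T\big]
\le\{\ol\Lambda(\lambda_+/\lambda_-)^\epsilon\}^T.
\end{align*}
The risk bound follows from \eqref{eq:up0}. Since
$\lambda_+\lambda_-=\delta^2(1-\delta)/(1+\delta)$,
\[
\log(\delta\ol\Lambda)=\artanh\delta-(\delta/\kappa)\artanh\kappa .
\]
This is negative, because $\delta<\kappa<1$ and $\artanh(y)/y$ is strictly
increasing on $(0,1)$. \qed

\subsection{Generating polynomials}

Let $N(d)$ count the coordinates of $d$ equal to $1$, and let $M$ count the
$S_t$ equal to $-1$. For complex $g$ put $F_g(z)=\EE_*\{g(d)z^{N(d)}\}$. If
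$\delta z=1+(1-\delta)y$, a calculation in one coordinate gives
$K(y^M)=\delta^Tz^N$. Therefore
\[
\delta^TF_g(z)=\EE(y^MK^*g),\qquad\EE|y|^{2M}=\delta^{2T}Q(z)^T .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|F_g|^2\le\|K^*g\|^2Q^T .
\end{equation}
If $g$ depends on $d$ only through $N(d)$, there is a converse:
\begin{equation}\label{eq:csconv}
|F_g|^2\le\epsilon Q^T\text{ on }\mathbb C\quad\Longrightarrow\quad
\|K^*g\|^2\le(T+1)^2\epsilon .
\end{equation}
Indeed, $K^*g$ then takes a single value $f_j$ on the event $M=j$. With
$q_j=\PP(M=j)$, Cauchy's coefficient estimate gives
$q_j^2|f_j|^2y^{2j}\le\epsilon\sum_iq_iy^{2i}$ for every $y>0$. The sequence
$q_i$ is log-concave, so $y$ can be chosen to make the $j$th term of the sum
the largest. This gives $q_j|f_j|^2\le(T+1)\epsilon$. Now sum over $j$.

We also need a polynomial that peaks at $z=1$. For fixed $|z|$, $Q$ is smallest
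on the positive real axis, and minimizing there gives
\begin{equation}\label{eq:Qz}
\inf_z\frac{Q(z)}{|z|}=\frac{\sqrt{2-\delta^2}-1}{\delta(1-\delta)}
=\underline\Lambda>1 .
\end{equation}
The inequality holds because $\delta\sqrt{2-\delta^2}<1$. Let
$P(z)=z(1+z)/2$ and $\Gamma(z)=|z-1|^2/(1+|z|)^2$. Then
\begin{equation}\label{eq:peak}
|P|^2\le Q^3,\qquad|P|\le\phi^3e^{-\Gamma/2}.
\end{equation}
The first bound combines \eqref{eq:Qz} with \eqref{eq:cs} for $T=1$ and $g=1$.
For the second, put $\alpha_1=|z|/\phi^2$ and
$\alpha_2=|1+z|^2/(1+|z|)^2$. Both lie in $[0,1]$, and
$\alpha_1+\alpha_2=2-\Gamma$. Hence
$|P|/\phi^3=\alpha_1\sqrt{\alpha_2}\le\sqrt{\alpha_1\alpha_2}\le e^{-\Gamma/2}$.

\subsection{Proof of (b)}

Let $\Lambda^*$ denote the right side of \eqref{eq:extremal}. The polynomial
$z$ belongs to $\cF_2$, so $\Lambda^*\ge\underline\Lambda>1$ by \eqref{eq:Qz}.
Evaluation at $z=1$ gives $\Lambda^*\le\delta^{-2}$.

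\emph{Lower bound.} Let $1\le\Lambda<\Lambda'<\Lambda^*$. Choose $m$ and
$F\in\cF_m$ with $|F|^2\le(Q/\Lambda')^m$, and choose $\alpha\in(0,1)$ with
$(\Lambda')^{1-\alpha}>\Lambda$. Put $j=\lfloor(1-\alpha)T/m\rfloor$ and
$l=T-jm\ge\alpha T$. There is a unique complex function $g(d)=g_{N(d)}$ with
\[
F_g(z)=F(z)^j\{(1+z)/2\}^l .
\]
It has $\EE_*g=F_g(1)=1$. Since $|(1+z)/2|^2\le Q$, \eqref{eq:csconv} gives
$\|K^*g\|^2\le(T+1)^2(\Lambda')^{-jm}=o(\Lambda^{-T})$.

We claim that $|g|\le\sqrt{\pi/\alpha}$. Letting $z\to0$ and $z\to\infty$ in
$|F_g|\le\phi^T$ gives $|g_0|,|g_T|\le1$. For $0<\nu<T$ put $p=\nu/T$. Cauchy's
formula on the circle $|z|=p/(1-p)$, with $|F|\le\phi^m$, gives
\[
|g_\nu|\binom T\nu p^\nu(1-p)^{T-\nu}
\le\frac1{2\pi}\int_{-\pi}^\pi|1-p+pe^{iu}|^l\,du
\le\sqrt{\frac{\pi}{8lp(1-p)}} .
\]
The last step uses $|1-p+pe^{iu}|\le\exp\{-2p(1-p)u^2/\pi^2\}$ for
$|u|\le\pi$. The binomial probability on the left is at least
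$\{8Tp(1-p)\}^{-1/2}$ \citep[Lemma 17.5.1]{cover2006}, which proves the claim.

Apply \eqref{eq:low0} to $\sqrt{\alpha/\pi}\operatorname{Re}g$. This gives
$\liminf_TR_0(\lceil\Lambda^T\rceil,T)\ge\alpha/(8\pi)$, and therefore
$\Lambda_0\ge\Lambda^*$.

\emph{Upper bound.} Let $\Lambda>\Lambda^*$. Write
$\EE_*|1-Kw|=\max_{|g|\le1}\EE_*\{g(1-Kw)\}$ and apply the minimax theorem, with
$w$ and $g$ real, to obtain
\[
\epsilon_T:=\min_w\big\{\EE_*|1-Kw|+\Lambda^{-T/2}\|w\|\big\}
=\max\big\{\EE_*g:\ |g|\le1,\ \|K^*g\|\le\Lambda^{-T/2}\big\}.
\]
By \eqref{eq:up0}, $R_0(\lceil\Lambda^T\rceil,T)\le3T\epsilon_T^2$. It suffices
to show that $\limsup_T\epsilon_T^{1/T}<1$.

Suppose not. Since $\epsilon_T\le1$, we may pass to a subsequence along which
$\log(1/\epsilon_T)=o(T)$. Choose positive integers $l=o(T)$ with
$\log(1/\epsilon_T)=o(l)$. Let $g$ attain the maximum, and put $H=F_gP^l$ and
$m_0=T+3l$. We have $|F_g|\le\phi^T$, so \eqref{eq:cs} and \eqref{eq:peak} give
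\[
H(1)=\epsilon_T,\qquad|H|\le\phi^{m_0}e^{-l\Gamma/2},\qquad
|H|^2\le\Lambda^{-T}Q^{m_0}.
\]
The degree of $H$ is less than $m_0$, so $|H|/\phi^{m_0}$ attains its maximum
at some $z_T\in\mathbb C$. The maximum is at least $\epsilon_T$. It follows that
$\Gamma(z_T)\to0$, that $z_T\to1$, and that $|H(z_T)|\ge e^{-o(T)}$.

We now move the maximum to $z=1$. With $p=|z_T|/(1+|z_T|)\to1/2$, maximality
gives
\[
|H(z_Tz)/H(z_T)|\le(1-p+p|z|)^{m_0}.
\]
Let $l'=1+\lceil m_0|2p-1|\rceil=o(T)$ and $m=m_0+l'$. Define $p'\in[0,1]$ by
$m_0p+l'p'=m/2$, and set
\[
F(z)=(1-p'+p'z)^{l'}\,H(z_Tz)/H(z_T).
\]
Then $F(1)=1$, and the weighted arithmetic--geometric mean inequality gives
$|F|\le\phi^m$. Thus $F\in\cF_m$.

The quadratic $Q$ is bounded above and below by positive multiples of
$1+|z|^2$. Hence $Q(z_Tz)/Q(z)\to1$ uniformly in $z$, and
$|1-p'+p'z|^2\le CQ(z)$ for a constant $C$ depending only on $\delta$.
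Consequently $|F|^2\le e^{o(T)}\Lambda^{-T}Q^m$ uniformly in $z$. Since
$m=T+o(T)$, this implies $\Lambda^*\ge\Lambda$, a contradiction. \qed

\subsection{Proof of (c)}

The bound $\Lambda_0\ge\underline\Lambda$ was obtained above, and
$\Lambda_0<1/\delta$ by (a). For small $\delta$, let
\[
F_0(z)=z-\tfrac\delta2(z-1)^2,\qquad j=\lfloor1/(4\delta)\rfloor,\qquad
F=F_0^jP .
\]
We have $|F_0|\le\phi^2(1+2\delta\Gamma)$. By \eqref{eq:peak},
$|F|\le\phi^{2j+3}\exp(2\delta j\Gamma-\Gamma/2)\le\phi^{2j+3}$, so
$F\in\cF_{2j+3}$.

Put $\zeta=\delta z$ and
\[
W=1+|1-\zeta|^2=2|1-\zeta/2|^2+|\zeta|^2/2 .
\]
Then $W\ge1$, $W\ge|\zeta|/2$, $W\ge2|\zeta(1-\zeta/2)|$, and
$2\delta^2Q=(W-\delta^2)/(1-\delta)\ge W$. Since
$\delta F_0=\zeta(1-\zeta/2)+\delta\zeta-\delta^2/2$, we obtain
$|F_0|\le\delta(1+5\delta)Q$. Using $|P|^2\le Q^3$ and (b),
\[
\Lambda_0\ge\{\delta(1+5\delta)\}^{-2j/(2j+3)}
=\delta^{-1}\{1-O(\delta\log(1/\delta))\},
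\]
as required. \qed

\section{Appendix: Proof of Theorem~\ref{thm:strong}}

\subsection{Proof of (a)}

For complex $\lambda$, put $u(s)=1+\lambda(s/\delta-1)$ and expand
\[
\prod_{t=1}^Tu(S_t)=\sum_{j=0}^T\lambda^jE_j(\ol S).
\]
The $E_j$ are orthogonal, $\sum_jE_j=\wiv$, and $\|E_j\|^2=\binom Tjv^j$, where
$v=\delta^{-2}-1\le6\eta$. We use the weights $w=\sum_{j\le m}E_j$ with
$m=\lceil200\eta^2T\rceil$. They satisfy
\begin{equation}\label{eq:varstrong}
\|w\|^2\le\eta^{-m}(1+\eta v)^T\le\eta^{-1}\exp\{210\eta^2T\log(1/\eta)\}.
\end{equation}

To bound the bias, fix $U$ and $|\lambda|=2$, and let $\ol a$ be uniform. Write
$\|\cdot\|_*$ for the $L^2$ norm in $\ol a$. Define complex measures on
$\{-1,1\}$ by
\[
\mu(s)=u(s)(1+\delta s)/2,\qquad\mu'(s)=\eta u(s)/2 .
\]
The total mass of $\mu$ is one. Since $\delta\ge1/2$,
\[
\sum_s|\mu(s)|\le1+2(1-\delta^2)/\delta\le1+6\eta,\qquad
\sum_s|\mu'(s)|\le\eta(1+2/\delta)\le5\eta .
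\]
Define measures $\nu_t$ on $\{-1,1\}^t$ by $\nu_0=1$ and
\[
\nu_t=\nu_{t-1}\otimes\mu+a_t(\theta_t\nu_{t-1})\otimes\mu'.
\]
Let $X_t$ be the total mass of $\nu_t$, so that $X_T=\sum_j\lambda^j\cK E_j$.
Let $N_t$ be the $\ell^1$ norm of the marginal of $\nu_t$ on its last
$\min(k,t)$ coordinates.

For fixed $\ol a_{t-1}$, the function $\theta_t$ depends only on the last $k$
coordinates of $\ol s_{t-1}$. Therefore $X_t-X_{t-1}$ equals $a_t$ times a
function of $\ol a_{t-1}$ of modulus at most $5\eta N_{t-1}$, and
\begin{equation}\label{eq:mart}
\|X_{t-1}\|_*^2\le\|X_t\|_*^2\le\|X_{t-1}\|_*^2+25\eta^2\|N_{t-1}\|_*^2 .
\end{equation}
With $t_0=\max(t-k,0)$, iterating the recursion gives
\[
\nu_t=\nu_{t_0}\otimes\mu^{\otimes(t-t_0)}
+\sum_{i=t_0+1}^ta_i(\theta_i\nu_{i-1})\otimes\mu'\otimes\mu^{\otimes(t-i)} .
\]
Sum out the first $t_0$ coordinates. In the $i$th term, the coordinates of
$\nu_{i-1}$ that remain, and those on which $\theta_i$ depends, are all among
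its last $k$. Hence
\[
N_t\le(1+6\eta)^k\Big(|X_{t_0}|+5\eta\sum_{i=t_0+1}^tN_{i-1}\Big).
\]
We have $N_0=X_0=1$, $k\eta\le1/20$, and $e^{0.3}(1+3/4)<3$. Since
$\|X_t\|_*$ is nondecreasing, induction gives $\|N_t\|_*\le3\|X_t\|_*$. Then
\eqref{eq:mart} yields
$\|X_T\|_*\le(1+225\eta^2)^{T/2}\le e^{113\eta^2T}$.

Cauchy's formula on $|\lambda|=2$ now gives
$\|\cK E_j\|_*\le2^{-j}e^{113\eta^2T}$. Because $\cK\wiv=1$,
\[
\|\cK w-1\|_*\le\sum_{j>m}\|\cK E_j\|_*\le2^{-m}e^{113\eta^2T}
\le e^{-25\eta^2T}.
\]
Combine this with \eqref{eq:upper} and \eqref{eq:varstrong}. \qed

\subsection{Proof of (b)}

Let $T$ be a multiple of $\ell$, and divide time into consecutive blocks of
length $\ell$. For $s\in\{-1,1\}^\ell$, let $\psi(s)=\prod_is_i$ if some
$s_i=-1$, and let $\psi(s)=0$ otherwise. Write $\psi_j$ for $\psi$ evaluated at
the $S_t$ in block $j$, and put $\alpha=\delta^\ell/p_\ell<1$. Then
\[
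\EE\Big(\alpha\psi_1\prod_{i\le\ell}\frac{S_i}\delta\Big)=1,\qquad
\EE(\alpha\psi_1)^2=\delta^{2\ell}/p_\ell .
\]
The constant $1$ and the function $r$ of Appendix~\ref{app:zero} span the
functions of one sign. Expanding in $s_\ell,\ldots,s_1$ successively gives
\begin{equation}\label{eq:block}
1-\alpha\psi(s)=c+\sum_{i=1}^\ell f_i(s_1,\ldots,s_{i-1})\,r(s_i).
\end{equation}
Multiply by $\prod_i(s_i/\delta)$ and take expectations. Since
$\EE\{S_ir(S_i)\}=0$, we find $c=0$. Let $C$ be the largest absolute value
taken by any $f_i$, and put $b=\{1+\ell C/(1-\alpha)\}^{-1}$. Neither constant
depends on $T$.

Let $U$ contain independent fair signs $V_t$ and an independent class label
$J$. Take $\PP\{J=(j,i)\}=bC\alpha^{j-1}$ for $j\le T/\ell$ and $i\le\ell$, and
give the remaining probability, which is at least $b$, to $J=0$. Define
$\Xi_1=1$ and $\Xi_{j+1}=\psi_jV_tA_t$, where $t$ is the first time in block
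$j$ with $S_t=-1$. If there is no such time, put $\Xi_{j+1}=0$.

In class $0$ take every $\theta_t=0$. In class $(j,i)$, with
$t^*=(j-1)\ell+i$, take
\[
\theta_t=V_t\Xi_{j'}\ \text{ for $t$ in block }j'<j,\qquad
\theta_{t^*}=V_{t^*}\Xi_jf_i/C,
\]
and $\theta_t=0$ otherwise. Here $f_i$ is evaluated on block $j$. Only
instruments in the current and the preceding block are used, so the memory is
at most $2\ell-1$.

Given $J$, the joint mass function of $(O,\ol V)$ is that of the balanced
design multiplied by $\prod_t\frac12\{1+A_t\theta_tr(S_t)\}$. The product
$V_t\theta_t$ depends only on $(O,J,\ol V_{t-1})$. Summing over
$V_T,\ldots,V_1$ in turn therefore shows that $O$ follows the balanced design
in every class, and that
\[
\EE(V_tA_t\mid O,J,\ol V_{t-1})=r(S_t)\,V_t\theta_t .
\]
Since $r(-1)=1$, in class $(j,i)$ we have
$\EE(\Xi_{j'+1}\mid O,J)=\psi_{j'}\EE(\Xi_{j'}\mid O,J)$ for $j'<j$. Hence
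\[
\EE\{V_{t^*}A_{t^*}\mid O,J=(j,i)\}=C^{-1}f_i\,r(S_{t^*})\prod_{j'<j}\psi_{j'} .
\]

Let $Y_{\ol a}$ be a sign with conditional mean $bx(\ol a)/\PP(J=0)$ in class
$0$, and $-x(\ol a)V_{t^*}a_{t^*}$ in class $(j,i)$. This law belongs to
$\cM_k$ and has slope $b$. By \eqref{eq:block},
\[
G=\EE(Y\mid O)
=bx(\ol A)\Big\{1-\sum_j(1-\alpha\psi_j)\prod_{j'<j}\alpha\psi_{j'}\Big\}
=bx(\ol A)\prod_j\alpha\psi_j .
\]
Thus $\EE G^2\le(\delta^{2\ell}/p_\ell)^{T/\ell}$, and \eqref{eq:lower}
proves (b).

Finally, $\log\delta^{-2}\sim2\eta$ as $\eta\to0$, so the first limit in the
theorem follows from (a). If $k\eta\to\infty$, take
$\ell=\lfloor(k+1)/2\rfloor$. Then $\delta^\ell\to0$, $p_\ell\to1$, and
$\ell^{-1}\log(1/p_\ell)=o(\eta)$. The second limit follows from (b) and
\eqref{eq:ivrisk}. \qed

\end{document}
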